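\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,algorithm,cite}
\allowdisplaybreaks
\theoremstyle{definition}
\newtheorem{assum}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Tra}{^{\sf T}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\op}{{\rm op}}
\newcommand{\tO}{\widetilde O}
\newcommand{\G}{\mathcal G}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Mixing Time of Proximal Hamiltonian Monte Carlo under a Nuclear-Norm Prior}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Proximal Hamiltonian Monte Carlo (p-HMC) replaces a non-smooth penalty by its Moreau-Yosida (MY) envelope inside the leapfrog integrator. It performs well on low-rank matrix estimation, and we ask how its cost grows with the size of the matrix. We prove mixing bounds for every Gaussian linear model with a nuclear-norm prior. For denoising an $m\times n$ matrix of bounded aspect ratio, with $d=mn$ and the usual penalty level, p-HMC mixes from a warm start in $\tO(d^{1/4})$ singular value decompositions, whatever the data, once $|m-n|$ exceeds a polylogarithm. This is the classical rate for smooth product targets. For square and nearly square matrices we prove $\tO(d^{3/8})$, and we recover $\tO(d^{1/4})$ by averaging the envelope over its parameter, at no extra cost per step. No data-independent tuning of p-HMC achieves a smaller exponent for all data. The results rest on the repulsion of small singular values, which allows a smoothing parameter about $n$ times larger than general theory permits.
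\end{abstract}

\section{Introduction}
\IEEEPARstart{L}{ow-rank} matrix recovery underlies many denoising, deblurring and completion problems. Its standard Bayesian formulation combines a Gaussian likelihood with the prior $\exp(-\alpha\|X\|_*)$, where $\|X\|_*$ is the sum of the singular values. Credible intervals are computed by Markov chain Monte Carlo (MCMC). Each evaluation of the prior or its gradient takes a singular value decomposition (SVD), so the number of SVDs is the natural measure of cost.

The posterior is not differentiable at rank-deficient matrices. Proximal MCMC methods therefore drive their proposals with a Moreau-Yosida (MY) envelope \cite{pereyra,chaari,dmp}. Shukla, Vats and Chi \cite{svc} study proximal Hamiltonian Monte Carlo (p-HMC), which smooths only the penalty and accepts or rejects with the exact posterior. They give conditions for geometric ergodicity and a numerical rule for the smoothing parameter $\lambda$. On a $64\times64$ denoising problem they report more than ten times the effective sample size per second of the proximal Langevin samplers. Their theory does not quantify the dependence on dimension. We ask: \emph{does p-HMC keep the $d^{1/4}$ scaling of smooth HMC under a nuclear-norm prior?}

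Earlier work gives little reason to expect so. The exponent $1/4$ was derived for smooth product targets \cite{beskos}. On product targets with kinks, the scaling of leapfrog HMC worsens to $d^{1/2}$ \cite{dinh}, and that of proximal Langevin samplers also deteriorates \cite{crucinio}.

General complexity bounds are weaker still. Consider $n\times n$ denoising with unit noise and $\alpha\asymp\sqrt n$, the order of the spectral norm of the noise. The penalty has Lipschitz constant $G=\alpha\sqrt n\asymp\sqrt d$. The sampler of \cite{fan}, whose step is limited by $G^{-2}$, then has an $\tO(d)$ bound. The smoothing bias bound $\lambda G^2$ of \cite{dmp} asks for $\lambda=O(1/d)$, which gives condition number $\kappa\asymp d$. Square-root dependence on $\kappa$ has recently been proved for several high-accuracy samplers \cite{cclz,bourabee,oberdorster}, but the bound $\tO(\sqrt\kappa\,d^{1/4})$ of \cite{cclz} then yields $\tO(d^{3/4})$. The subpolynomial query bound of \cite{openai} concerns bounded $\kappa$, and the composite sampler of \cite{liu} takes draws from the denoising posterior as an oracle. Work specific to the nuclear norm includes the sampler of \cite{segert} and the random-walk guarantees of \cite{tolbert}.

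We answer the question affirmatively, with one change to the envelope for nearly square matrices. The reason is that singular values repel one another under the posterior, whatever the data. Only a few of them lie in the region where the envelope differs appreciably from the penalty.

\noindent\textbf{Contributions.}
\begin{itemize}
\item We prove a repulsion estimate that is uniform in the data. In the example above it permits $\lambda$ of order $1/n$ up to logarithms, in place of $1/n^2$ (Theorem~\ref{thm:smooth}).
\item We bound the warm-start mixing time of p-HMC for every Gaussian linear model (Theorem~\ref{thm:mix}). For denoising, the cost is $\tO(d^{1/4})$ SVDs with the MY-envelope unless the matrix is nearly square, where it is $\tO(d^{3/8})$. With an averaged envelope it is $\tO(d^{1/4})$ in both cases. Even with our larger $\lambda$, the bound of \cite{cclz} would give only $\tO(d^{1/2})$.
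\item We show that the exponent $1/4$ is optimal for p-HMC with data-independent tuning (Theorem~\ref{thm:lower}).
\end{itemize}

Section~\ref{sec:prelim} sets up the model, and Section~\ref{sec:method} specifies the sampler. Section~\ref{sec:prop} states the results. Section~\ref{sec:lambda} discusses the choice of $\lambda$, and Section~\ref{sec:concl} concludes. All proofs are in the Appendix.

\section{Preliminaries}\label{sec:prelim}
\subsection{Bayesian model}
Let $X\in\Real^{m\times n}$ with $m\ge n\ge2$, and put $d=mn$ and $\nu=m-n$. We write $s_1,\dots,s_n$ for the singular values, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|\cdot\|_\op$ for the operator norm. The target is $\pi\propto e^{-U}$, where
\begin{equation}\label{eq:model}
U=f+g,\qquad f(X)=\tfrac12\|y-BX\|^2,\qquad g(X)=\alpha\|X\|_* .
\end{equation}
Here $\alpha>0$, the data $y$ are arbitrary, and $B$ is a linear map on matrices with $\|B\|_\op\le1$. Any linear model with known Gaussian noise takes this form after rescaling. Set
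\[
b=\sqrt m+\alpha ,
\]
and let $\tau\ge1/b$ be any number for which the Poincar\'e inequality $\Var_\pi h\le\tau^2\int\|\nabla h\|^2d\pi$ holds. For denoising, $B=I$ and we may take $\tau=1$. In general, the inequality holds with $\tau^2=C\log d\,\|\mathrm{Cov}_\pi\|_\op$ \cite{klartag}. Thus $\tau$ is essentially the largest posterior standard deviation.

\subsection{Proximal Hamiltonian Monte Carlo}
Let $\Gamma$ be a smooth substitute for $g$, and put $W=f+\Gamma$ and $F=\nabla W$. The leapfrog map $\Psi_\varepsilon(X,P)=(X',P')$ is
\begin{equation}\label{eq:leap}
X'=X+\varepsilon P-\tfrac{\varepsilon^2}2F(X),\qquad P'=P-\tfrac\varepsilon2\{F(X)+F(X')\}.
\end{equation}
It preserves volume, and $\Psi_\varepsilon^{-1}=\Psi_{-\varepsilon}$. In p-HMC, $\Gamma$ is the MY-envelope $g^\lambda(X)=\min_Z\{g(Z)+\|Z-X\|^2/(2\lambda)\}$, while the acceptance step uses $U$. The chain is reversible for $\pi$ \cite{neal,svc}.

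\section{The sampler}\label{sec:method}
Put $w=\alpha\lambda$. The envelope $g^\lambda$ applies the Huber function to each singular value, so its Hessian jumps when a singular value crosses $w$. Averaging over $\lambda$ removes the jump.

\begin{definition}
The \emph{averaged envelope} is $\bar g^\lambda=\int_0^\infty g^{v\lambda}\,3v^2(1+v^2)^{-5/2}\,dv$.
\end{definition}

The weight is a probability density. After adding constants, which do not affect the sampler, both envelopes have the form $\Gamma(X)=\alpha\sum_i\psi(s_i)$, with
\begin{equation}\label{eq:psi}
\psi(s)=|s|+\frac{(w-|s|)_+^2}{2w}\quad\text{for }g^\lambda,\qquad\qquad
\psi(s)=\sqrt{s^2+w^2}\quad\text{for }\bar g^\lambda .
\end{equation}
The second formula follows by comparing second derivatives, since $w^{-1}\int_{|s|/w}^\infty3v(1+v^2)^{-5/2}dv=w^2(s^2+w^2)^{-3/2}$. This smoothing is familiar in optimization \cite{mohan}. Either gradient costs one SVD, and in both cases
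\begin{equation}\label{eq:basic}
0\le\psi(s)-s\le\frac{w^2}{s+w}\quad(s\ge0),\qquad 0\preceq\nabla^2W\preceq(1+\alpha/w)I .
\end{equation}

Algorithm~\ref{alg} draws the number of steps at random, as \cite{svc} assume in their ergodicity theorem. It also jitters the step size, as recommended in \cite{neal}. We denote its kernel by $\mathsf Q$.

\begin{algorithm}[h]
\caption{One iteration of p-HMC from $X$, given $\lambda$, $\varepsilon_0$ and $N$}\label{alg}
\begin{enumerate}
\item Set $L=0$ with probability $1/2$ and $L=1$ with probability $1/4$. Otherwise draw $L$ uniformly from $\{1,\dots,N\}$.
\item Draw $\varepsilon$ uniformly from $(0,\varepsilon_0)$, and draw $P$ with independent $N(0,1)$ entries.
\item Compute $(X^*,P^*)=\Psi_\varepsilon^L(X,P)$.
\item Move to $X^*$ with probability $\min\{1,\exp(U(X)+\frac12\|P\|^2-U(X^*)-\frac12\|P^*\|^2)\}$. Otherwise stay at $X$.
\end{enumerate}
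\end{algorithm}

\section{Properties of the sampler}\label{sec:prop}
An initial law $\pi_{\rm init}$ is \emph{$M$-warm} if $\pi_{\rm init}\le M\pi$. Fix $M\ge1$ and an accuracy $\delta\in(0,1/2]$. Below, $C_0,C_1,C_2$ are suitable absolute constants.

\begin{assum}\label{ass}
The parameters are
\[
\ell=C_0\log\frac{b(1+\tau)M}{\delta},\qquad w=\alpha\lambda=\frac1{b\ell^2},\qquad \varepsilon_0=\theta w,\qquad N=\Big\lceil\frac{\ell\tau}{\varepsilon_0}\Big\rceil,
\]
where $\theta$ is specified in Theorem~\ref{thm:mix}.
\end{assum}

\subsection{Repulsion and smoothing error}
Let $\mu\propto e^{-W}$ be the smoothed posterior, and put
\[
S(X)=\sum_{i=1}^n\frac1{s_i+w},\qquad \bar w=w\max\{1,\nu/\ell^3\}.
\]

\begin{theorem}\label{thm:smooth}
Under Assumption~\ref{ass}, for all $y$ and $B$ and for either envelope, $\pi(wS>\ell)\le\ell e^{-\ell}$. On $\{wS\le\ell\}$ we have $0\le W-U\le1/\ell$ and $\pi\le e^{1/\ell}\mu$. Moreover, $\mu\le2\pi$ everywhere and $\|\mu-\pi\|_{\rm TV}\le2/\ell$. If $\nu\ge\ell^3$, then also $\pi(wS\le\ell,\ \min_is_i<4\bar w)\le e^{-\ell}$.
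\end{theorem}
\begin{proof}See Appendix~\ref{app:smooth}.\end{proof}

\subsection{Mixing time}
\begin{theorem}\label{thm:mix}
Let Assumption~\ref{ass} hold, together with one of the following.
\begin{enumerate}
\item[(A)] The envelope is $\bar g^\lambda$, and $\theta=\ell^{-C_1}$.
\item[(B)] The envelope is $g^\lambda$, $m-n\ge\ell^3$, and $\theta=\ell^{-C_1}$.
\item[(C)] The envelope is $g^\lambda$, $m-n<\ell^3$, and $\theta=\ell^{-C_1}(\tau b)^{-1/2}\delta/M$.
\end{enumerate}
Then $\|\pi_{\rm init}\mathsf Q^{\lceil\ell\rceil}-\pi\|_{\rm TV}\le\delta$ for every $M$-warm start. The total number of SVDs and evaluations of $\nabla f$ is at most
\[
\ell^{C_2}\,\tau(\sqrt m+\alpha)\quad\text{in cases (A) and (B)},\qquad
\ell^{C_2}\,\{\tau(\sqrt m+\alpha)\}^{3/2}\,M/\delta\quad\text{in case (C)}.
\]
\end{theorem}
\begin{proof}See Appendices~\ref{app:local}--\ref{app:mix}.\end{proof}

\begin{remark}
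The proof never compares a leapfrog trajectory with an exact one. Gr\"onwall's inequality would lose a factor exponential in $\tau/\sqrt\lambda$. We instead show directly that the energy is conserved, by combining analyticity in the step size, as in \cite{benettin}, with a modified energy built from the iterates, as in \cite{skeel}. The size of the region of analyticity comes from Theorem~\ref{thm:smooth}. We then apply to the leapfrog path a test-function argument developed for exact dynamics \cite{cao,luwang,eberle}. This gives a weak Poincar\'e inequality in the sense of \cite{andrieu}.
\end{remark}

The next result transfers the Gaussian obstruction behind \cite{beskos} to our model, in non-asymptotic form.

\begin{theorem}\label{thm:lower}
Let $B=I$. Run p-HMC with either envelope, drawing $(\varepsilon,L,\lambda)$ at each iteration from any fixed law that depends on neither the state nor the data. Suppose that $k$ iterations give total variation error at most $1/100$ for all data and all $2$-warm starts. Then $k\,\mathbb E[L]\ge c\,d^{1/4}$ for an absolute constant $c>0$.
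\end{theorem}
\begin{proof}See Appendix~\ref{app:lower}.\end{proof}

\subsection{Example: Matrix denoising}
Let $B=I$, $m=O(n)$ and $\alpha=O(\sqrt n)$. Then $\tau=1$ and $b\asymp d^{1/4}$, and the tuning in Assumption~\ref{ass} does not involve the data. In cases (A) and (B) the cost is $d^{1/4}\,\mathrm{polylog}(dM/\delta)$. By Theorem~\ref{thm:lower}, this is the worst-case cost of p-HMC up to logarithms. In case (C) the cost is $\tO(d^{3/8})$ for fixed $M$ and $\delta$.

\section{Choice of $\lambda$}\label{sec:lambda}
With logarithms dropped, Assumption~\ref{ass} reads
\begin{equation}\label{eq:rule}
\lambda\approx\frac1{\alpha(\sqrt m+\alpha)} .
\end{equation}
For square matrices, the threshold $\alpha\lambda$ is then near the scale $n^{-1/2}$ of the smallest singular value of Gaussian noise when $\alpha=O(\sqrt n)$. After rescaling to unit noise, the experiment in \cite{svc} has $m=n=64$ and $\alpha=11.5$. Its numerically selected parameter is $\lambda=0.01$, and \eqref{eq:rule} gives $0.0045$ without a pilot computation. Our constants are not optimized, so \eqref{eq:rule} should be used as an order of magnitude.

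\section{Conclusion}\label{sec:concl}
A nuclear-norm prior does not deprive HMC of its $d^{1/4}$ scaling in matrix denoising. The MY-envelope suffices unless the matrix is nearly square, and the averaged envelope covers that case too. For the MY-envelope on nearly square matrices we have only placed the exponent between $1/4$ and $3/8$. Our upper bounds assume a warm start. The lower bound concerns p-HMC, and does not exclude faster samplers of other kinds.

\appendices
\section{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}
\emph{Conventions.} Throughout, $C$ is an absolute constant. We write $A\lesssim A'$, or $A=\tO(A')$, if $|A|\le\ell^CA'$ with $C$ independent of $C_0$ and $C_1$. We choose $C_1$ so large that every quantity shown to be $\tO(\theta)$ is at most $\ell^{-5}$, and then choose $C_0$ large. In particular $m$, $1/w$ and $1/\theta$ are at most $e^\ell$. We use freely that $\sqrt m$ and $\alpha$ are at most $1/(w\ell^2)$, and that $\nabla^2W\preceq w^{-2}I$.

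\emph{A transport inequality.} Under $\pi$, the unordered singular values have density
\[
q(s)\propto I(s)\prod_{i<j}|s_i^2-s_j^2|\prod_is_i^\nu e^{-s_i^2/2-\alpha s_i}.
\]
Here $I(s)$ is the Haar average of $\exp\{\|X\|^2/2-f(X)\}$ over $X=O_1\operatorname{diag}(s)O_2$. Since $\|B\|_\op\le1$, the integrand is convex in $X$. So $I$ is convex and even in each $s_i$, and hence nondecreasing in each $s_i\ge0$. We need no other information about the data.

Fix $t\ge w$ and $\kappa\in[0,3]$. Let $\Phi(s)=(s^2+\kappa\min\{s,t\}^2)^{1/2}$ and $\mathcal N(t)=\#\{i:s_i\le t\}$. The bijection $\Phi$ of $(0,\infty)$ has three properties.
\begin{itemize}
\item It decreases no factor $|s_i^2-s_j^2|$, and multiplies that factor by $1+\kappa$ when $s_i,s_j\le t$.
\item $\Phi'(s)=\sqrt{1+\kappa}$ for $s<t$, and $\Phi'(s)=(1+\kappa t^2/s^2)^{-1/2}\ge e^{-\kappa t/(s+t)}$ for $s>t$.
\item $0\le\Phi(s)-s\le\kappa t^2/(s+t)$ and $\Phi(s)^2-s^2\le\kappa t^2$.
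\end{itemize}
Applying $\Phi$ to every coordinate therefore gives
\begin{equation}\label{eq:transport}
\frac{q(\Phi s)\prod_i\Phi'(s_i)}{q(s)}\ \ge\ (1+\kappa)^{\mathcal N(t)^2/2}\exp\big\{-\kappa\big[nt^2/2+(\alpha t^2+t)S\big]\big\}.
\end{equation}

\emph{The bound on $S$.} The left side of \eqref{eq:transport} has mean one. Take $\kappa=3$. By Markov's inequality, outside an event of probability $e^{-\ell}$,
\[
\mathcal N(t)/t\le C\big(\sqrt\ell/t+\sqrt n+\sqrt{\alpha S}+\sqrt{S/t}\big).
\]
Use this at $t=w,2w,4w,\dots$, up to the first value exceeding $\sqrt n$. There are at most $\ell$ such values, and $S\le\sqrt n+2\sum_t\mathcal N(t)/t$. Hence
\[
wS\le C\big(\sqrt\ell+w\ell\sqrt n+w\ell\sqrt{\alpha S}+\sqrt{wS}\big)\le C\big(\sqrt\ell+\sqrt{wS}\big).
\]
So $wS\le C\sqrt\ell\le\ell$ outside an event of probability $\ell e^{-\ell}$.

By \eqref{eq:basic}, $0\le W-U\le\alpha w^2S$, which is at most $1/\ell$ when $wS\le\ell$. Thus $\int e^{U-W}d\pi\in[1/2,1]$, and the comparisons between $\mu$ and $\pi$ follow.

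\emph{The gap.} Let $\nu\ge\ell^3$ and $\sigma=4\bar w$. Condition on $s_2,\dots,s_n$ with $\sum_{j>1}(s_j+w)^{-1}\le\ell/w$. The density of $s_1$ is proportional to
\[
s^\nu I(s)e^{-s^2/2-\alpha s}\prod_{j>1}a_j(s),\qquad a_j(s)=\frac{|s_j^2-s^2|}{\max\{s_j,\sigma\}^2}.
\]
On $(0,\sigma]$ each $a_j\le1$, so this interval has mass at most $\sigma^{\nu+1}I(\sigma)$. The average of $\log a_j$ over $[2\sigma,3\sigma]$ is at least $-C\sigma/(s_j+\sigma)$. For $s_j\ge6\sigma$ this follows from $a_j\ge1-9\sigma^2/s_j^2$, and otherwise from local integrability of the logarithm. By Jensen's inequality, $[2\sigma,3\sigma]$ has mass at least
\[
2^\nu\sigma^{\nu+1}I(\sigma)\exp\{-C(\sigma^2+\alpha\sigma+\sigma\ell/w)\}\ \ge\ 2^\nu e^{-C\nu/\ell^2}\sigma^{\nu+1}I(\sigma).
\]
The conditional probability that $s_1\le\sigma$ is therefore at most $2^{-\nu/2}$. A union bound gives $n2^{-\nu/2}\le e^{-\ell}$. \qed

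\section{Estimates for one leapfrog step}\label{app:local}
\subsection{The potential near a typical matrix}
Call $X$ \emph{admissible} if $wS(X)\le\ell$ and, when $\nu\ge\ell^3$, $\min_is_i\ge4\bar w$. Fix such an $X$, with full orthonormal bases $(u_i)$ and $(v_j)$ of singular vectors. For a real or complex $m\times n$ matrix $V$ and $t\ge0$, define
\[
|V|_X=\max_{i,j}|u_i\Tra Vv_j|,\qquad \hat V=\begin{pmatrix}0&V\\V\Tra&0\end{pmatrix},\qquad \eta_t=\sqrt{\bar w^2+t^2},
\]
\[
R_t=(\hat X^2+\eta_t^2)^{-1/2},\qquad\gamma_t=\tr R_t,\qquad\tilde V=R_t^{1/2}\hat VR_t^{1/2}.
\]
We have $|V|_X\le\|V\|_\op\le\|V\|\le m|V|_X$. Since $R_t$ is diagonal in the singular bases and $\|R_t\|_\op\le1/\eta_t$,
\begin{equation}\label{eq:tilde}
\|\tilde V\|\le\gamma_t|V|_X,\qquad\|\tilde V\|\le\frac{\sqrt2\|V\|}{\eta_t},\qquad\|\tilde V\|^2\le\frac{\gamma_t}{\eta_t}\|V\|_\op^2,\qquad\|\tilde V\|_\op\le\frac{\|V\|_\op}{\eta_t}.
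\end{equation}
Admissibility gives $\gamma_t\le3S+\nu/\bar w\le2\ell^3/w$, and trivially $\gamma_t\le2m/\eta_t$. Splitting the integral at $t=1/w$, we obtain
\begin{equation}\label{eq:int}
\int_0^\infty\frac{\gamma_t^k}{\eta_t}\,dt\lesssim w^{-k},\qquad k=1,2,3.
\end{equation}

Let $\Gamma_u=\alpha\sum_i(s_i^2+u^2)^{1/2}$, with $u=w$ in cases (A) and (C) and $u=0$ in case (B). Put $\Xi=\Gamma-\Gamma_u$, $r=w/\ell^4$ and $\mathcal B=\{Z\in\mathbb C^{m\times n}:|Z|_X<r\}$. Inner products are extended bilinearly to complex matrices.

\begin{lemma}\label{lem:local}
There are matrices $J_t$ with $\|J_t\|_\op\le3$, and a constant $\alpha'\in(0,\alpha)$, such that $\Gamma_u(X+\cdot)$ extends holomorphically to $\mathcal B$ by
\begin{equation}\label{eq:series}
\Gamma_u(X+Z)-\Gamma_u(X)=\alpha'\int_0^\infty\sum_{k\ge1}\frac{(-1)^{k-1}}k\tr(J_t\tilde Z)^k\,dt .
\end{equation}
In cases (A) and (B), $\Xi(X+Z)=0$ for real $Z\in\mathcal B$, so $W$ extends as well. For all $Z\in\mathcal B$ in those cases, and almost every real $Z\in\mathcal B$ in case (C),
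\begin{equation}\label{eq:hess}
\|\nabla^2W(X+Z)V\|\lesssim\frac{|V|_X}{w^2},\qquad\nabla^2W(X+Z)[V,V]\lesssim\frac{\|V\|_\op^2}{w^2}.
\end{equation}
In case (C), moreover, $\nabla^2\Xi(X+Z)[V,V']\lesssim|V|_X|V'|_X/w^2$.
\end{lemma}

\begin{proof}
Since $\int_0^\infty\log(1+a^2/t^2)dt=(3.14\ldots)\,a$ for $a\ge0$,
\[
\Gamma_u(X)=\alpha'\int_0^\infty\log\det\{(X\Tra X+u^2+t^2)/t^2\}\,dt .
\]
Let $A_t=\hat X-\mathrm i\operatorname{diag}\big(\eta_tI_m,\ \eta_t^{-1}(u^2+t^2)I_n\big)$. By the Schur complement formula, $\det(A_t+\hat Z)$ equals $\det\{(X+Z)\Tra(X+Z)+u^2+t^2\}$ times a factor independent of $Z$.

In the singular bases, $A_t$ consists of $2\times2$ blocks and $\nu$ scalars $-\mathrm i\eta_t$. The inverse of block $i$ has norm at most
\[
\frac{s_i+\eta_t}{s_i^2+u^2+t^2}\le\frac3{(s_i^2+\eta_t^2)^{1/2}},
\]
because either $u=\bar w$ or $s_i\ge\bar w$. Thus $A_t^{-1}=R_t^{1/2}J_tR_t^{1/2}$ with $\|J_t\|_\op\le3$. On $\mathcal B$ we have $\|\tilde Z\|\le r\gamma_t\le1/6$, and expanding $\log\det(I+J_t\tilde Z)$ gives \eqref{eq:series}. The term $k=1$ integrates to $\ip{\nabla\Gamma_u(X)}Z$. The remaining terms are dominated by the integrable function $Cr^2\gamma_t^2$.

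With $J_t'=(I+J_t\tilde Z)^{-1}J_t$, which has norm at most $6$,
\[
\nabla^2\Gamma_u(X+Z)[V,V']=-\alpha'\int_0^\infty\tr(J_t'\tilde VJ_t'\tilde V')\,dt .
\]
This is at most $C\alpha\int\|\tilde V\|\|\tilde V'\|dt$ in modulus, so \eqref{eq:tilde} and \eqref{eq:int} give \eqref{eq:hess} for $\Gamma_u$. Both bounds also hold for $f$, because $\|B\|_\op\le1$ and $m\le w^{-2}$. This settles case (A).

In case (B), every eigenvalue $\xi$ of $\hat X$ satisfies $|\xi-\bar w|\ge\frac12(\xi^2+\bar w^2)^{1/2}$. Hence $R_0^{1/2}(\hat X+\hat Z-\bar w)R_0^{1/2}$ is invertible on $\mathcal B$. By continuity, all singular values of $X+Z$ exceed $\bar w\ge w$ for real $Z\in\mathcal B$. So $\Xi$ vanishes there.

In case (C), $\bar w=u=w$. Up to a constant, $\Xi(X)=\frac\alpha2\tr\varrho(\hat X)$, where $\varrho$ is the difference of the two functions in \eqref{eq:psi}. Put $\rho(\xi)=(\xi^2+w^2)^{1/2}$. The function $\varrho'$ is Lipschitz, and $|\varrho^{(k)}|\le Cw^2\rho^{-k-1}$ for $k=1,2,3$ away from $\pm w$. The divided differences of $\varrho'$ satisfy
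\begin{equation}\label{eq:dd}
|\varrho'[\xi_1,\xi_2]|\le\frac{Cw}{\rho(\xi_1)\rho(\xi_2)} .
\end{equation}
Indeed, if $|\xi_1-\xi_2|\ge\frac12\max_i\rho(\xi_i)$, use the bound on $\varrho'$. Otherwise $\rho$ varies by at most a factor $2$ between the two points, and we use the bound on $\varrho''$.

For real $X'=X+Z$, put $R'=(\hat X'^2+w^2)^{-1/2}$ and $\|V\|_{X'}=\|R'^{1/2}\hat VR'^{1/2}\|$. In an eigenbasis of $\hat X'$, the Daleckii--Krein formula \cite{bhatia} gives
\[
|\nabla^2\Xi(X')[V,V']|=\frac\alpha2\Big|\sum_{i,j}\varrho'[\xi_i,\xi_j]\hat V_{ij}\hat V'_{ij}\Big|\le C\alpha w\,\|V\|_{X'}\|V'\|_{X'} .
\]
The imaginary part of $(\hat X'-\mathrm i\eta_t)^{-1}=R_t^{1/2}J_t'R_t^{1/2}$ shows that $(\hat X'^2+\eta_t^2)^{-1}\preceq6R_t/\eta_t$. Integrating in $t$ gives $R'\preceq6\int R_t\,dt/\eta_t$. The right side is diagonal in the singular bases of $X$, with trace $\tO(1/w)$. Therefore
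\begin{equation}\label{eq:Xprime}
\|V\|_{X'}\lesssim|V|_X/w .
\end{equation}
This proves the bound on $\nabla^2\Xi$, which implies \eqref{eq:hess} for $\Xi$.
\end{proof}

\subsection{A set of good states}
Let $H(X,P)=W(X)+\|P\|^2/2$, and let $\omega\propto e^{-H}$. Its $X$-marginal is $\mu$.

\begin{lemma}\label{lem:good}
There are a number $a_0$ and a set $\G$ with $\omega(\G^c)\lesssim e^{-\ell}$ such that, on $\G$, the matrix $X$ is admissible, $W$ is smooth near $X$, and the following hold with $F=F(X)$:
\begin{gather}
\|F\|_\op\le1/w,\qquad|P|_X\le\ell,\qquad\|F\|^2-a_0\lesssim w^{-2},\label{eq:g1}\\
\nabla^2W[P,P]-\|F\|^2\lesssim w^{-2},\qquad\nabla^2W[P,F]\lesssim w^{-3},\qquad\nabla^2W[F,F]\lesssim w^{-4},\label{eq:g2}\\
\int_0^\infty\tr(J_t\tilde P)^3dt\lesssim w^{-2},\qquad\int_0^\infty\tr\tilde P^4\,dt\lesssim w^{-3}.\label{eq:g3}
\end{gather}
\end{lemma}

\begin{proof}
Call an event \emph{likely} if its complement has $\omega$-probability $\tO(e^{-\ell})$. For events involving only $X$ it suffices to check this under $\pi$, since $\mu\le2\pi$. Admissibility is likely by Theorem~\ref{thm:smooth}, and smoothness holds almost everywhere.

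\emph{Size of the force.} Let $Z$ have rank one and unit norm, and let $t>0$. Then $\int e^{U(X)-U(X-tZ)}d\pi=1$, and the exponent is at least $t\ip{\nabla f}Z-t^2/2-\alpha t$. Hence $\pi(\ip{\nabla f}Z>\alpha+t)\le e^{-t^2/2}$. A union bound over $\frac14$-nets of the two unit spheres shows that $\|\nabla f\|_\op\le C(b+\sqrt\ell)$ is likely. Since $\|\nabla\Gamma\|_\op\le\alpha$, it is likely that $\nabla f$ and $F$ both have operator norm at most $1/w$. The last bound in \eqref{eq:g2} now follows from \eqref{eq:hess}.

\emph{Concentration in $X$.} Taking $V$ Gaussian in \eqref{eq:hess} shows that $\nabla^2W(X)$ has Frobenius norm $\tO(w^{-2})$ at admissible $X$. So does $\nabla^2f$. Let $\zeta$ be either $F$ or $\nabla f$, and let $c=\pm rw/2$. The map $X\mapsto X+c\zeta(X)$ is a bi-Lipschitz bijection, so
\[
\int\det(I+c\nabla\zeta)\,e^{W(X)-W(X+c\zeta)}\,d\mu=1 .
\]
On the likely events found so far, \eqref{eq:hess} shows that the logarithm of the integrand is $c(\operatorname{div}\zeta-\ip F\zeta)+\tO(c^2w^{-4})$. Markov's inequality, for both signs of $c$, makes the following likely:
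\begin{equation}\label{eq:virial}
\Delta W-\|F\|^2\lesssim w^{-2},\qquad\tr(B^*B)-\ip F{\nabla f}\lesssim w^{-2}.
\end{equation}
Now write $\|F\|^2=2\ip F{\nabla f}-\|\nabla f\|^2+\|\nabla\Gamma\|^2$. The first term is controlled by \eqref{eq:virial}. By Pr\'ekopa's theorem, the law of $BX$ under $\mu$ is $1$-strongly log-concave on the range of $B$. Since $\|\nabla f\|$ is a $1$-Lipschitz function of $BX$, it is likely to lie within $\ell$ of its median. As $\|\nabla f\|\le\sqrt n/w\le w^{-2}$ is likely, the second term is likely to be within $\tO(w^{-2})$ of a constant. Finally, $0\le1-\psi'(s)^2\le2w/(s+w)$ gives $0\le\alpha^2n-\|\nabla\Gamma\|^2\le2\alpha^2\ell$. This proves the last bound in \eqref{eq:g1}.

\emph{Concentration in $P$.} Fix $X$ as above. A union bound shows that $|P|_X\le\ell$ is likely. By hypercontractivity \cite{janson}, a Gaussian polynomial $Y$ of degree at most four satisfies $\Pr(|Y|>e\ell^2\|Y\|_{L^2})\le e^{-\ell}$ and $\|Y\|_{L^2}\le C\|Y\|_{L^1}$. It therefore suffices to bound moments.

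The $L^2$ norms of $\nabla^2W[P,P]-\Delta W$ and $\nabla^2W[P,F]$ are $\sqrt2\|\nabla^2W\|\lesssim w^{-2}$ and $\|\nabla^2W\,F\|\lesssim w^{-3}$. With \eqref{eq:virial}, this gives \eqref{eq:g2}.

The cubic $\tr(J_t\tilde P)^3$ has mean zero, and its gradient in $P$ has norm at most $C\|\tilde P\|^2/\eta_t$. By the Gaussian Poincar\'e inequality, its $L^2$ norm is at most $C\gamma_t^2/\eta_t$. Wick's formula gives $\mathbb E\tr\tilde P^4\le C\gamma_t^2\tr R_t^2\le C\gamma_t^3/\eta_t$. Integrating with \eqref{eq:int} gives \eqref{eq:g3}.
\end{proof}

\subsection{One step from a good state}
\begin{lemma}\label{lem:step}
Let $(X,P)\in\G$ and $|t|\le\varepsilon_0$. Write $(X_t,P_t)=\Psi_t(X,P)$ and $F_t=F(X_t)$. Then $t\mapsto F_t$ is Lipschitz with constant $\tO(w^{-2})$, and
\begin{equation}\label{eq:step}
W(X_t)-W(X)-t\ip PF\lesssim\theta^2,\qquad H(X_t,P_t)-H(X,P)\lesssim\theta^2 .
\end{equation}
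\end{lemma}

\begin{proof}
Let $Z=aP+a'F$ with complex $|a|\le2\varepsilon_0$ and $|a'|\le2\varepsilon_0^2$. By \eqref{eq:g1}, $|Z|_X\lesssim\theta w$, so $Z\in\mathcal B$. The Lipschitz bound follows from \eqref{eq:hess} and $|P-tF|_X\lesssim1$.

Let $D_3(Z)$ be the part of \eqref{eq:series} with $k\ge3$. In its integrand, the terms with $k\ge4$ sum to at most $C(|a|^4\tr\tilde P^4+|a'|^4\tr\tilde F^4)$, by H\"older's inequality. Expand the term $k=3$ in $a$ and $a'$. By \eqref{eq:g3}, the contributions involving only $P$ total $\tO(\theta^3)$. For the others, use
\[
\|a'\tilde F\|_\op\le\frac{2\varepsilon_0^2}{w\eta_t}\le1,\qquad\|a\tilde P\|,\ \|a'\tilde F\|\le2\ell\varepsilon_0\gamma_t .
\]
They total $\tO\big(\alpha\varepsilon_0^4w^{-1}\int\gamma_t^2dt/\eta_t\big)=\tO(\theta^4)$.

For a function $\varphi(a,a')$, let $[\![\varphi]\!]$ be the supremum of $|\varphi|+\varepsilon_0|\partial_a\varphi|+\varepsilon_0^2|\partial_{a'}\varphi|$ over real $|a|\le\varepsilon_0$ and $|a'|\le\varepsilon_0^2$. Cauchy's estimate gives
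\begin{equation}\label{eq:D3}
[\![D_3]\!]\lesssim\theta^3 .
\end{equation}
Put
\begin{equation}\label{eq:D}
D(Z)=W(X+Z)-W(X)-\ip FZ .
\end{equation}
Then $D$ is the sum of $\frac12\nabla^2W(X)[Z,Z]$, of $D_3$, and of the second-order Taylor remainder of $\Xi$. By Lemma~\ref{lem:local}, the last has $[\![\cdot]\!]\lesssim\theta^2$. Together with \eqref{eq:g2}, this yields $[\![D-\frac12a^2\|F\|^2]\!]\lesssim\theta^2$.

Evaluate at $(a,a')=(t,-t^2/2)$. The value gives the first bound in \eqref{eq:step}. The derivatives give
\[
t\ip{F_t-F}P=t^2\|F\|^2+\tO(\theta^2),\qquad t^2\ip{F_t-F}F\lesssim\theta^2 .
\]
Also $|t|\,\|F_t-F\|\lesssim\theta^2$. Expanding $P_t=P-tF-\frac t2(F_t-F)$ now shows that $\frac12\|P_t\|^2=\frac12\|P\|^2-t\ip PF+\tO(\theta^2)$. This proves the second bound.
\end{proof}

\section{Energy conservation along a trajectory}\label{app:energy}
Fix $0<|\varepsilon|\le\varepsilon_0$ and $K=\lceil\ell\rceil$. In this appendix subscripts count steps: $z_j=(X_j,P_j)=\Psi_\varepsilon^jz_0$, and $W_j,F_j,H_j$ are the values at $z_j$.

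\begin{lemma}\label{lem:tele}
In cases (A) and (B), if $L\ge1$ and $z_j\in\G$ for $-K\le j\le L+K$, then $H_L-H_0\lesssim\theta^2+Le^{-\ell}$.
\end{lemma}

\begin{proof}
\emph{A discrete chain rule.} The central difference weights $c_k=(-1)^{k+1}(K!)^2/\{k(K-k)!(K+k)!\}$ satisfy $|c_k|\le1$ and
\[
\sum_{k=1}^Kc_k\{p(k)-p(-k)\}=p'(0)
\]
for every polynomial $p$ of degree at most $2K$. In particular, $\sum_k2kc_k=1$. We claim that $z_j\in\G$ implies
\begin{equation}\label{eq:chain}
\mathcal R_j:=\sum_{k=1}^Kc_k\big\{W_{j+k}-W_{j-k}-\ip{F_j}{X_{j+k}-X_{j-k}}\big\}\lesssim e^{-\ell}.
\end{equation}
It suffices to treat $j=0$, where $\mathcal R_0=\sum_kc_k\{D(X_k-X_0)-D(X_{-k}-X_0)\}$ with $D$ as in \eqref{eq:D}. By \eqref{eq:hess} and \eqref{eq:g1}, on $\mathcal B$ we have $|F(X_0+Z)|_{X_0}\lesssim1/w$ and $D(Z)\lesssim m$.

Keep $z_0$ fixed and let $\varepsilon$ be complex with $|\varepsilon|\le3\varepsilon_0$. The iterates satisfy
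\[
X_{\pm1}=X_0\pm\varepsilon P_0-\tfrac12\varepsilon^2F_0,\qquad X_{i+1}-2X_i+X_{i-1}=-\varepsilon^2F(X_i).
\]
By induction, for $|i|\le K$,
\[
|X_i-X_0|_{X_0}\le3K\varepsilon_0\ell+9K^2\varepsilon_0^2\,\tO(1/w)<r .
\]
So $\mathcal R_0$ is holomorphic in $\varepsilon$ on this disc, and is $\tO(m)$ there.

The coefficient of $\varepsilon^l$ in $X_i-X_0$ is a polynomial in $i$ of degree at most $l$ that vanishes at $i=0$. This is clear for $l=1$. For $l\ge2$ it follows by induction, since by the recursion its second difference is a polynomial of degree at most $l-2$. As $D$ has no constant or linear term, the coefficient of $\varepsilon^l$ in $D(X_i-X_0)$ is a polynomial of degree at most $l$ that is divisible by $i^2$. Hence $\mathcal R_0$ vanishes to order $2K+1$ at $\varepsilon=0$. The Schwarz lemma gives $\mathcal R_0\lesssim m3^{-2K-1}$ for $|\varepsilon|\le\varepsilon_0$, which proves \eqref{eq:chain}.

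\emph{Summation.} Fix $k\le K$, and sum the braces in \eqref{eq:chain} over $1\le j\le L$. The potential terms give $\sum_{l=1-k}^k(W_{L+l}-W_l)$. By \eqref{eq:step} with $t=\pm\varepsilon$, the second differences of $(W_j)$ are $\tO(\theta^2)$. So $W_{j+l}=W_j+l\varepsilon\ip{P_j}{F_j}+\tO(\theta^2)$ for $j\in\{0,L\}$ and $|l|\le K$. Therefore
\begin{equation}\label{eq:pot}
\sum_{j=1}^L(W_{j+k}-W_{j-k})=\Big[2kW_j+k\varepsilon\ip{P_j}{F_j}\Big]_{j=0}^{j=L}+\tO(\theta^2).
\end{equation}

For the other terms, put $V_j=(X_{j+1}-X_j)/\varepsilon=P_j-\frac\varepsilon2F_j$ and $q_j^l=\frac12\|V_{j+l}-V_j\|^2$. Since $V_j-V_{j-1}=-\varepsilon F_j$, polarization gives
\begin{align*}
-\ip{F_j}{X_{j+k}-X_{j-k}}&=\sum_{l=-k}^{k-1}\ip{V_j-V_{j-1}}{V_{j+l}}\\
&=k(\|V_j\|^2-\|V_{j-1}\|^2)-\sum_{|l|<k}(q_j^l-q_{j-1}^l)-(q_{j-k}^k-q_{j-1}^k).
\end{align*}
The sum over $j$ telescopes to
\[
k(\|V_L\|^2-\|V_0\|^2)-\sum_{|l|<k}(q_L^l-q_0^l)-\sum_{i=1-k}^{-1}(q_i^k-q_{i+L}^k).
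\]
For the indices involved with $|i-i'|\le K$, Lemma~\ref{lem:step} gives $\varepsilon\|F_i-F_{i'}\|\lesssim\theta^2$. With \eqref{eq:g1}, this yields $\varepsilon^2\ip{F_i}{F_{i'}}=\varepsilon^2a_0+\tO(\theta^2)$. Thus each $q_j^l$ above equals $l^2\varepsilon^2a_0/2+\tO(\theta^2)$, and the $q$-terms cancel up to $\tO(\theta^2)$. Also,
\[
\|V_j\|^2=\|P_j\|^2-\varepsilon\ip{P_j}{F_j}+\varepsilon^2a_0/4+\tO(\theta^2).
\]
Adding \eqref{eq:pot}, we find that the braces sum to $2k(H_L-H_0)+\tO(\theta^2)$. Multiplying by $c_k$ and summing over $k$ gives $\sum_{j=1}^L\mathcal R_j=H_L-H_0+\tO(\theta^2)$. Now apply \eqref{eq:chain}.
\end{proof}

In case (C) the potential is not analytic. We use instead the following identity, which is immediate from \eqref{eq:leap}:
\begin{equation}\label{eq:trap}
H_L-H_0=\sum_{j=0}^{L-1}\mathcal T(z_j)+\frac{\varepsilon^2}8(\|F_L\|^2-\|F_0\|^2),\qquad
\mathcal T(z_0):=W_1-W_0-\tfrac12\ip{F_0+F_1}{X_1-X_0}.
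\end{equation}

\begin{lemma}\label{lem:huber}
In case (C), $\int_\G|\mathcal T|\,d\omega\lesssim\theta^3$.
\end{lemma}

\begin{proof}
Let $z_0=(X,P)\in\G$, $Z=X_1-X$ and $\varsigma=\min\{1,\min_i|s_i/w-1|\}$. Quadratic functions contribute nothing to the trapezoid error $\mathcal T$. So $f+\Gamma_u$ contributes $\tO(\theta^3)$, by \eqref{eq:D3}. By Lemma~\ref{lem:local}, $\Xi$ contributes $\tO(\theta^2)$. We improve this when $\varsigma$ exceeds $6\|R_0^{1/2}\hat ZR_0^{1/2}\|$, a quantity that is $\tO(\theta)$.

If $\xi$ is an eigenvalue of $\hat X$ and $x$ is within $\varsigma w/2$ of $\pm w$, then $|\xi-x|\ge\varsigma\rho(\xi)/6$. Conjugating by $R_0^{1/2}$ shows that $x$ is not an eigenvalue of $\hat X+s\hat Z$ for any $s\in[0,1]$. For points $\xi_1\le\xi_2\le\xi_3$ at distance at least $\varsigma w/2$ from $\pm w$,
\[
|\varrho'[\xi_1,\xi_2,\xi_3]|\le\frac{Cw}{\varsigma\,\rho(\xi_1)\rho(\xi_2)\rho(\xi_3)} .
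\]
If $\xi_3-\xi_1\ge\frac12\max_i\rho(\xi_i)$, this follows from \eqref{eq:dd}. Otherwise $\rho$ varies by at most a factor $2$ on $[\xi_1,\xi_3]$. If that interval avoids $\pm w$, use the bound on $\varrho'''$. If it does not, then $\rho\asymp w$ on it and $\xi_3-\xi_1\ge\varsigma w$, so \eqref{eq:dd} again suffices.

In an eigenbasis of $\hat X+s\hat Z$, the Daleckii--Krein formula and \eqref{eq:Xprime} now give
\[
\Big|\frac{d^3}{ds^3}\Xi(X+sZ)\Big|=\alpha\Big|\sum_{i,j,k}\varrho'[\xi_i,\xi_j,\xi_k]\hat Z_{ij}\hat Z_{jk}\hat Z_{ki}\Big|\le\frac{C\alpha w}\varsigma\|Z\|_{X+sZ}^3\lesssim\frac{\theta^3}\varsigma .
\]
Combining the two bounds, $\mathcal T\lesssim\theta^3/(\varsigma+\theta)$ throughout $\G$.

It remains to show that $\varsigma$ is rarely small. Let $0<v\le1/2$. Apply \eqref{eq:transport} with $t=2w$ and $0\le\kappa\le1/\ell$. Its right side is at least $e^{-8}$ on $\{wS\le\ell\}$. Since $\Phi$ does not increase $S$,
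\[
\pi(wS\le\ell,\ \varsigma\le v)\le e^8\,\pi\Big(wS\le\ell,\ \min_i\Big|\frac{s_i}{w\sqrt{1+\kappa}}-1\Big|\le v\Big).
\]
Only singular values below $3w$ can meet the last condition, and there are at most $4\ell$ of them. Each meets it for a set of $\kappa$ of length at most $Cv$. Averaging over $\kappa$ gives $\pi(wS\le\ell,\ \varsigma\le v)\le C\ell^2v$. As $\mu\le2\pi$, we conclude that $\int_\G(\varsigma+\theta)^{-1}d\omega\lesssim1+\log(1/\theta)\lesssim1$.
\end{proof}

\begin{lemma}\label{lem:traj}
Let $\mathcal A^*$ be the set of $z_0$ such that $z_j\in\G$ and $|H_j-H_0|\le1/\ell$ for all $|j|\le N$. In all three cases, $1-\omega(\mathcal A^*)\le\beta:=\delta^2/(\ell M^2)$.
\end{lemma}

\begin{proof}
Volume preservation gives, for every $j$ and every $\varphi\ge0$,
\begin{equation}\label{eq:cov}
\int\varphi(z_j)\,1\{H_j\le H_0+1\}\,d\omega\le e\int\varphi\,d\omega .
\end{equation}
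Discard the events $\{z_j\notin\G,\ H_j\le H_0+1\}$ for $|j|\le N+K$. They have total probability $\tO(Ne^{-\ell})$. In case (C), also discard the event
\[
\sum_{j=0}^{N-1}|\mathcal T(z_j)|\,1\{z_j\in\G,\ H_j\le H_0+1\}>\frac1{2\ell}.
\]
By \eqref{eq:cov} and Lemma~\ref{lem:huber}, it has probability $\tO(N\theta^3)$.

On what remains, suppose that $1\le L\le N$ and $|H_j-H_0|\le1/\ell$ for $0\le j<L$. A state with $H_j\le H_0+1$ is good, and a step in either direction from a good state changes $H$ by at most $\ell^{-5}$. Proceeding one step at a time, we get $z_j\in\G$ for $-K\le j\le L+K$. Then $|H_L-H_0|\le1/\ell$. This follows from Lemma~\ref{lem:tele} in cases (A) and (B), and from \eqref{eq:trap} and \eqref{eq:g1} in case (C). Induction on $L$ covers $0\le j\le N$, and replacing $\varepsilon$ by $-\varepsilon$ covers negative $j$.

Finally, $N\lesssim\tau b/\theta$. In case (C) this gives $N\theta^3\lesssim\ell^{-2C_1}\delta^2/M^2$. The choices of $C_1$ and $C_0$ therefore make the discarded probability at most $\beta$.
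\end{proof}

\section{Proof of Theorem~\ref{thm:mix}}\label{app:mix}
\emph{Test functions.} Two log-concave laws at total variation distance at most $1/2$ have Poincar\'e constants within an absolute factor of each other \cite[Section~5]{milman}. So $\mu$ has Poincar\'e constant at most $C\tau^2$.

Let $\mathcal L=\Delta-\ip F\nabla$. The set $\mathcal LC_c^\infty$ is dense among the mean-zero functions in $L^2(\mu)$. Indeed, a function $v$ orthogonal to it solves $\mathcal Lv=0$ and is locally $H^1$ by elliptic regularity. Then $\int\zeta^2\|\nabla v\|^2d\mu\le4\int v^2\|\nabla\zeta\|^2d\mu$ for all cutoffs $\zeta$, so $v$ is constant.

Fix $\phi\in C_c^\infty$ with $\|\mathcal L\phi\|_{L^2(\mu)}\le1$. Bochner's identity states that
\[
\int(\mathcal L\phi)^2d\mu=\int\big(\|\nabla^2\phi\|^2+\nabla^2W[\nabla\phi,\nabla\phi]\big)d\mu .
\]
With $0\preceq\nabla^2W\preceq w^{-2}I$ and the Poincar\'e inequality, it gives
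\begin{equation}\label{eq:boch}
\|\nabla^2\phi\|_{L^2(\mu)}\le1,\qquad\|\nabla^2W\,\nabla\phi\|_{L^2(\mu)}\le1/w,\qquad\|\nabla\phi\|_{L^2(\mu)}\le C\tau .
\end{equation}
Put $\Theta=\ip P{\nabla\phi}$ and $\chi=\nabla^2\phi[P,P]-\ip F{\nabla\phi}$. Then $\|\Theta\|_{L^2(\omega)}\le C\tau$ and $\|\chi\|_{L^2(\omega)}\le\sqrt3$. The average of $\chi$ over $P$ is $\mathcal L\phi$.

\emph{The derivative along one step.} Use the notation of Lemma~\ref{lem:step}, with $z\in\G$ and $0\le t\le\varepsilon_0$. Differentiating \eqref{eq:leap} in the step size gives
\[
\dot X_t=P_t+\tfrac t2(F_t-F_0),\qquad\dot P_t=-F_t+\tfrac12(F_t-F_0)-\tfrac t2\dot F_t .
\]
Here $\dot F_t=\nabla^2W(X_t)\dot X_t$ for almost every $(z,t)$. Hence $\frac d{dt}\Theta(\Psi_tz)=\chi(\Psi_tz)+e_t(z)$, where
\[
e_t=\tfrac t2\nabla^2\phi(X_t)[P_t,F_t-F_0]+\tfrac12\int_0^t\ip{\dot F_s-\dot F_t}{\nabla\phi(X_t)}\,ds .
\]
Write $\|\cdot\|_\G$ for the $L^2(\omega)$ norm restricted to $\G$. We claim that $\|e_t\|_\G\lesssim\theta$.

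By Lemma~\ref{lem:step}, $\|\dot F_s\|\lesssim w^{-2}$ and $\|\dot X_s-P_s\|\le1$. By the same lemma and volume preservation, $\|\varphi\circ\Psi_s\|_\G\le2\|\varphi\|_{L^2(\omega)}$ for every $\varphi$. Under $\omega$ the momentum is a standard Gaussian independent of $X$, so \eqref{eq:boch} yields
\[
\|\nabla^2\phi(X_s)P_s\|_\G\le2,\qquad\|\nabla^2\phi(X_s)\dot X_s\|_\G\le4,\qquad\|\ip{\dot F_s}{\nabla\phi(X_s)}\|_\G\le4/w .
\]
The first bound shows that the first term of $e_t$ has norm $\tO(\theta^2)$. The second gives $\|\nabla\phi(X_t)-\nabla\phi(X_s)\|_\G\le4\varepsilon_0$. With the third, $\|\ip{\dot F_s}{\nabla\phi(X_t)}\|_\G\le4/w+\tO(\varepsilon_0/w^2)$. The claim follows.

\emph{The Dirichlet form.} Let $h$ be bounded, with $\int h\,d\mu=0$. Let $\mathcal E(h)=\int h(I-\mathsf Q)h\,d\pi$. For $z^*=(X^*,P^*)=\Psi_t^jz$, define
\[
\mathcal D(j,t)=\int\{h(X^*)-h(X)\}^2\min\{\omega(z),\omega(z^*)\}\,dz .
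\]
The form $2\mathcal E(h)$ is the average over $(L,\varepsilon)$ of the same expression with $\pi$ in place of $\mu$. Since $\pi\ge\mu/2$,
\[
\mathcal E(h)\ge\frac1{16\varepsilon_0}\int_0^{\varepsilon_0}\Big\{\mathcal D(1,t)+\frac1N\sum_{j=1}^N\mathcal D(j,t)\Big\}dt .
\]
We may therefore fix $\varepsilon\in[\varepsilon_0/2,\varepsilon_0]$ such that $N^{-1}\sum_j\mathcal D(j,\varepsilon)$ and $\varepsilon^{-1}\int_0^\varepsilon\mathcal D(1,t)dt$ are both at most $32\,\mathcal E(h)$.

Let $T=N\varepsilon\ge\ell\tau/2$ and $z_j=\Psi_\varepsilon^jz_0$. For $s=j\varepsilon+t$ with $0\le t<\varepsilon$, put $z(s)=(X(s),P(s))=\Psi_tz_j$. Let $\mathcal A$ be the set of $z_0$ with $z_j\in\G$ and $|H(z_j)-H(z_0)|\le2/\ell$ for $0\le j\le N$. On $\mathcal A$ we have $|H(z(s))-H(z_0)|\le3/\ell$ for $s\le T$. Splitting the increment of $h$ at $z_j$ and changing variables gives
\begin{equation}\label{eq:incr}
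\frac1T\int_0^T\!\!\int_{\mathcal A}\{h(X(s))-h(X(0))\}^2\,d\omega\,ds\le C\mathcal E(h).
\end{equation}

The map $z_0\mapsto z(s)$ preserves volume. It sends $\omega$ restricted to $\mathcal A$ to a measure with density $1+O(1/\ell)$, relative to $\omega$, on the image of $\mathcal A$. This image contains $\Psi_t(\mathcal A^*)$. A point $z$ outside $\Psi_t(\mathcal A^*)$ is either not good, or is good and has $\Psi_{-t}z\notin\mathcal A^*$. By Lemmas~\ref{lem:step} and~\ref{lem:traj}, these points have total measure at most $3\beta$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:stat}
\Big|\int_{\mathcal A}h(X(s))\chi(z(s))\,d\omega-\int h\,\mathcal L\phi\,d\mu\Big|\le\frac C\ell\|h\|_{L^2(\mu)}+C\sqrt\beta\,\|h\|_\infty .
\end{equation}

\emph{A weak Poincar\'e inequality.} Almost everywhere on $\mathcal A$,
\[
\frac1T\int_0^T\chi(z(s))\,ds=\frac{\Theta(z_N)-\Theta(z_0)}T-\frac1T\sum_{j=0}^{N-1}\int_0^\varepsilon e_t(z_j)\,dt .
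\]
The right side has $L^2(\omega)$ norm on $\mathcal A$ at most $C\tau/T+\tO(\theta)\le C/\ell$. Multiply the identity by $h(X(0))$ and integrate over $\mathcal A$. On the left, replace $h(X(0))$ by $h(X(s))$ using \eqref{eq:incr}, and then apply \eqref{eq:stat}. The result is
\[
\Big|\int h\,\mathcal L\phi\,d\mu\Big|\le\frac C\ell\|h\|_{L^2(\mu)}+C\sqrt{\mathcal E(h)}+C\sqrt\beta\,\|h\|_\infty .
\]
The supremum of the left side over $\phi$ is $\|h\|_{L^2(\mu)}$, so the first term on the right can be absorbed. By Theorem~\ref{thm:smooth}, $\Var_\pi h\le2\|h\|_{L^2(\mu)}^2+\ell e^{-\ell}\|h\|_\infty^2$. Hence, for every bounded $h$,
\begin{equation}\label{eq:wpi}
\Var_\pi h\le C\mathcal E(h)+C\beta(\sup h-\inf h)^2 .
\end{equation}

\emph{Conclusion.} Let $h_k=\mathsf Q^k(d\pi_{\rm init}/d\pi)$ be the density after $k$ iterations, so that $0\le h_k\le M$. The kernel is reversible and holds with probability at least $1/2$, so it is positive semidefinite. Thus $\Var_\pi h_{k+1}\le\Var_\pi h_k-\mathcal E(h_k)$. By \eqref{eq:wpi},
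\[
\Var_\pi h_k\le M^2\big(e^{-k/C}+C\beta\big).
\]
For $k=\lceil\ell\rceil$ this is at most $\delta^2$, which gives the total variation bound. Each iteration uses at most $N+1$ SVDs, and $N\lesssim\tau b/\theta$. This gives the stated costs. \qed

\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}
Let $E=(I_n,0)\Tra\in\Real^{m\times n}$. Take $y=(R+\alpha)E$, and write $X=RE+x$. As $R\to\infty$, the difference $U(X)-U(RE)$ converges to $\|x\|^2/2$. By convexity of $g$, it is never smaller than this limit. So the law of $x$ converges in total variation to the standard Gaussian. For every $\lambda$ and either envelope, the force converges locally uniformly to $x$.

Let $h=\cos x_{11}$, and start from the $2$-warm density $1+(h-\int h\,d\pi)/2$. Since $1-a^k\le k(1-a)$ on $[-1,1]$, the spectral theorem shows that the bias in $h$ after $k$ iterations is at least $\frac12\{\Var_\pi h-k\mathcal E(h)\}$. By hypothesis, the bias is at most $1/50$. By dominated convergence, $\Var_\pi h$ and $\mathcal E(h)$ tend to their Gaussian values. The limiting variance exceeds $0.19$. Hence $k\mathcal E(h)\ge0.15$ for leapfrog HMC on the standard Gaussian.

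For that target, $L$ steps act on each coordinate by a matrix
\[
A=\begin{pmatrix}a&v\\-(1-\varepsilon^2/4)v&a\end{pmatrix},\qquad\det A=1 .
\]
Here $v/\varepsilon$ is the Chebyshev polynomial of the second kind of degree $L-1$, evaluated at $1-\varepsilon^2/2$. In particular, $|v|\le L\varepsilon$ if $\varepsilon\le1$. The energy error $\Delta_i$ of one coordinate satisfies
\[
\mathbb E\,e^{-\Delta_i/2}=\det\{(I+A\Tra A)/2\}^{-1/2}=(1+v^2\varepsilon^4/64)^{-1/2}.
\]
Bound the acceptance probability by $\prod_ie^{-\Delta_i/2}$. Let $\Upsilon$ be the squared increment of $h$ under the proposal. It depends only on the first coordinate, and reversibility gives $\mathbb E[e^{-\Delta_1}\Upsilon]=\mathbb E\Upsilon$. Since cosine is even and $1$-Lipschitz,
\[
\mathbb E[e^{-\Delta_1/2}\Upsilon]\le\mathbb E\Upsilon\le\min\{4,(|a|-1)^2+v^2\}\le\min\{4,(2+\varepsilon^2)v^2\}.
\]
Given $(\varepsilon,L)$ with $L\ge1$, the Dirichlet form is therefore at most
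\[
\min\{4,(2+\varepsilon^2)v^2\}\,(1+v^2\varepsilon^4/64)^{-(d-1)/2}.
\]
By Bernoulli's inequality, this is at most $C/d$ when $\varepsilon\ge1$. When $\varepsilon\le1$, it is at most
\[
C\min\Big\{1,\ L^2\varepsilon^2,\ \frac1{d\varepsilon^4}\Big\}\le C(L^2\varepsilon^2)^{1/2}(d\varepsilon^4)^{-1/4}=CLd^{-1/4}.
\]
Averaging gives $\mathcal E(h)\le C\,\mathbb E[L]\,d^{-1/4}$, and the theorem follows. \qed

\end{document}
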